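# Longitudinal Variational Autoencoders Pay Twice for Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The longitudinal variational autoencoder (L-VAE) combines a Gaussian process (GP) prior over all visits with an encoder that reads one visit at a time. It is intended for data with values missing completely at random. We ask how much of the dependence between visits this design can learn when the networks, the latent dimension and the covariance function are unrestricted. Suppose that the measured channels are independent and that each value is observed with probability $\alpha$. We prove that the evidence lower bound (ELBO) then captures at most a fraction $\alpha$ of the information that *remains in the observed data*. The constant is sharp, and a version of the bound holds for correlated channels. For $\alpha<1/2$, every model with correct forecasts scores below an exact model of single visits that ignores all dependence. For densely sampled Gaussian data with signal fraction at most $1/4$, we solve the training problem over all nonlinear encoders and decoders, and show that every asymptotically optimal model forecasts $\alpha$ times the true trajectory. On these data, making the prior depend on the missingness mask removes the loss.

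## 1 Introduction

In most longitudinal studies, only some of the variables are measured at each visit. A model for such data should pool a subject's visits, so that a variable which is rarely measured can still be predicted once the record is long enough.

The L-VAE of Ramchandran et al. (2021) assigns this task to an additive GP prior. An encoder maps each incomplete visit to a complete latent vector, the prior links the latent vectors, and the reconstruction loss is summed over the observed entries. The method was applied to intensive care records in which about 80% of the values are missing. Since missingness completely at random does not bias the likelihood, one might expect its only cost to be a smaller sample.

There is, however, a second cost. The encoder must output a code even for a variable that it has not seen, and the prior cannot distinguish this placeholder from a measurement. With a linear encoder, the prior therefore averages measurements with zeros. Can nonlinear networks, extra latent dimensions or a better covariance function compensate for this? We show that they cannot, and we determine the size of the loss.

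**Related work.** The sample-wise encoder of L-VAE is inherited from GPPVAE (Casale et al., 2018). Turner and Sahani (2011) demonstrated that variational learning biases time-series models, and Cremer et al. (2018) isolated the error due to amortisation. The closest work to ours is that of Bayer et al. (2021). They showed that withholding observations from a sequential encoder creates a *conditioning gap* and changes the learnt model, and they illustrated this with a scalar linear example. Margossian and Blei (2024) characterised the graphical models for which the amortisation gap can be closed, and GP models are not among them. Neither paper bounds the loss that remains after an arbitrary nonlinear generative model has adapted to its encoder. Sudak and Tschiatschek (2023) and Simkus and Gutmann (2024) studied missing values in VAEs for independent samples.

Several methods let the posterior of one visit depend on other visits, through learnt likelihood factors (Johnson et al., 2016; Pearce, 2020; Ashman et al., 2020; Jazbec et al., 2021) or global variational parameters (Balık et al., 2025). They lie outside our model class, and our results quantify a reason to use them.

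On the technical side, we use the aggregated-posterior decomposition of Hoffman and Johnson (2016) and a weighted form of the variance drop lemma (Madiman and Barron, 2007). Linear encoders are known to be optimal for the Gaussian information bottleneck (Chechik et al., 2005). Painsky and Tishby (2017) bounded the information in Gaussianised representations by nonlinear canonical correlations. Our objective differs from both, and we need a stability estimate that is uniform in the latent dimension. Table 1 summarises the comparison.

*Table 1: Results on restricted encoders for dependent data.*

| Reference | What is optimised | Conclusion |
|---|---|---|
| Turner and Sahani (2011) | Parametric time-series models | Bias in worked examples |
| Bayer et al. (2021) | Encoder, then model | A gap exists and moves the optimum |
| Margossian and Blei (2024) | Encoder, for a fixed model | Criterion for zero amortisation gap |
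| This work | Encoder, decoder, Gaussian prior, latent dimension | Sharp size of the loss and exact forecast bias |

**Contributions.** Our results can be summarised as follows:

- For independent channels with arbitrary distributions, the ELBO captures at most a fraction $\alpha$ of the observed longitudinal information (Theorem 1).
- We derive a sharp trade-off between the ELBO and the quality of forecasts (Theorem 2).
- We extend the bound to correlated channels, with a constant that measures their redundancy (Theorem 3).
- For Gaussian data with moderate signal, we find the global optimum and the forecasts of every model that approaches it (Theorem 4).

## 2 Methods

**Problem setting.** Consider $N$ samples $y_1,\dots,y_N$ with fixed covariates, collected from any number of subjects and listed in any order. Each sample $y_n=(y_{n1},\dots,y_{nD})$ has $D$ channels, which may be vector-valued. We write $P$ for the data distribution and assume that it has a density with respect to a product reference measure.

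The mask $S_n\subseteq[D]=\{1,\dots,D\}$ lists the observed channels. Masks are independent across samples and independent of the data, and $\Pr(d\in S_n)=\alpha_d>0$. The $n$th observation is $o_n=(S_n,y_{n,S_n})$. We denote mutual information by $\mathbb I$ and assume that the information quantities of the data defined below are finite.

**Sample-wise models.** A sample-wise model consists of:

- a latent dimension $L$ and a non-degenerate Gaussian prior $p(Z)$ on $\mathbb R^{NL}$ that does not depend on the masks;
- an encoder density $q(Z\mid o)=\prod_n q_n(z_n\mid o_n)$ with $\mathbb E|z_n|^2<\infty$;
- decoder densities $p_n(y_{n,S_n}\mid z_n,S_n)$.

This class contains L-VAE. It also allows arbitrary prior means and cross-covariances, non-Gaussian encoders and decoders, and networks that read the mask and the covariates.

We measure the expected ELBO against the exact model of single samples, which treats them as independent. The resulting *gain* is

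$$
G=\mathbb E\log\frac{p(Z)\prod_n p_n(y_{n,S_n}\mid z_n,S_n)}{\prod_n q_n(z_n\mid o_n)\,P(y_{n,S_n})}. \tag{1}
$$

The corresponding gain of the true log-likelihood of the observed data is

$$
J=\sum_n\mathbb I(y_{n,S_n};o_{<n}\mid S_{\le n}).
$$

The difference $J-G$ is the sum of two expected KL divergences: from the data distribution to the model, and from the encoder to the model's posterior.

**Predictive distribution.** To forecast $y_n$ from $o_{<n}$, we draw $z_{<n}$ from the encoder, draw $\tilde z_n\sim p(z_n\mid z_{<n})$, and draw $\hat y_n\sim p_n(\cdot\mid\tilde z_n,[D])$. This is the predictive distribution of L-VAE. Define

$$
F=\sum_n\mathbb I(y_n;o_{<n}\mid S_{<n}),\qquad 
\hat F=\sum_n\mathbb I(\hat y_n;o_{<n}\mid S_{<n}),
$$

$$
\Delta=\sum_n\mathbb E\,D_{\rm KL}\big(P(y_n\mid o_{<n})\,\|\,\mathrm{Law}(\hat y_n\mid o_{<n})\big).
$$

Thus $F$ is the information in the ideal forecasts, $\hat F$ is the information in the model's forecasts, and $\Delta$ is their excess log loss. Correct forecasts have $\hat F=F$ and $\Delta=0$. The best forecasts that ignore the past have $\hat F=0$ and $\Delta=F$.

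### 2.1 An upper bound on the ELBO

We call the channels *independent* if the $D$ sequences $(y_{1d},\dots,y_{Nd})$ are mutually independent. Each sequence may have any distribution. In this case $J=\sum_dJ_d$, where $J_d$ is computed from channel $d$ alone.

**Theorem 1.** *If the channels are independent, every sample-wise model satisfies*

$$
G\le\sum_{d=1}^D\alpha_dJ_d .
$$

*For a common rate $\alpha$, this gives $G\le\alpha J$. The constant $\alpha$ cannot be reduced, even among L-VAEs with linear decoders.*

The quantity $J_d$ already accounts for the values that were not measured, so the factor $\alpha_d$ is a second charge for the same missingness. The proof is in Suppl. Sec. 2, and sharpness follows from Theorem 4(a) as $\rho\to0$.

### 2.2 The trade-off between training and forecasting

A loose bound could still have a good maximiser. The next result shows that the ELBO also penalises accurate forecasts.

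**Theorem 2.** *Let the channels be independent, with a common rate $\alpha$ and $F>0$. Then $J=\alpha F$, and for every sample-wise model there is $c\in[0,1]$ such that*

$$
G\le(2\alpha c-c^2)F,\qquad \min(\hat F,F)\le c^2F .
$$

*If the encoder is Gaussian and its covariance depends on $o_n$ only through the mask, then also*

$$
\Delta\ge(1-c)^2F .
$$

*For every $\alpha$ and $c$, all three bounds are attained simultaneously in the limit along a sequence of data distributions and models.*

Two consequences hold when $\alpha<1/2$. A model with correct forecasts has $c=1$, so $G\le-(1-2\alpha)F<0$. Conversely, a model with $G\ge0$ has $c\le2\alpha$, so $\hat F\le4\alpha^2F$. Neither statement assumes that training reaches an optimum. See Suppl. Sec. 3 for the proof.

### 2.3 Correlated channels

Observed channels can partly substitute for missing ones. To quantify this, let $y_n=u_n+e_n$, where the signal $U=(u_1,\dots,u_N)$ has any distribution. The noise vectors $e_n$ are independent of each other and of $U$. Both signal and noise may be dependent across channels. Let $\eta\in(0,1]$ satisfy

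$$
\sum_s\Pr(S_n=s)\operatorname{Var}\big(\mathbb E[h(u_n)\mid u_{n,s}]\big)\le\eta\operatorname{Var}h(u_n) \tag{2}
$$

for all $n$ and all square-integrable $h$. Let $\Gamma=\mathbb I(o_{\le N};U\mid S_{\le N})$ be the information gained about the signal, and assume $J+\Gamma>0$.

**Theorem 3.** *Every sample-wise model satisfies $G\le\eta(J+\Gamma)$. If $\eta<1/2$ and $G\ge0$, then $\hat F\le4\eta(J+\Gamma)$.*

*Suppose further that the channels are scalar and observed independently with probability $\alpha$. If each $u_n$ is Gaussian with a precision matrix $\Lambda_n\succeq\gamma\operatorname{diag}(\Lambda_n)$, where $\gamma>0$, then (2) holds with*

$$
\eta=\frac{\alpha}{\alpha+(1-\alpha)\gamma}.
$$

For densely sampled GP signals, $J$ grows linearly in $N$ while $\Gamma=o(N)$, so the bound becomes $G\le(\eta+o(1))J$. The proof is in Suppl. Sec. 4.

### 2.4 The optimal model for Gaussian data

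Let the scalar channels be independent and given by

$$
y_{nd}=u_{nd}+e_{nd},\qquad (u_{1d},\dots,u_{Nd})\sim\mathcal N(0,K_N),\qquad e_{nd}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1-\rho). \tag{3}
$$

The noise is independent of the signal, and every diagonal entry of $K_N$ equals the *signal fraction* $\rho\in(0,1)$. Each value is observed independently with probability $\alpha\in(0,1)$. We fix $D,\alpha,\rho$, let $N\to\infty$, and assume dense sampling in the sense that

$$
\log\det(I+K_N)=o(N). \tag{4}
$$

When $K_N$ comes from an additive covariance function, (3) is itself an L-VAE with a linear decoder, so the model is well specified.

**Theorem 4.** *Assume (3) and (4). Let $n$ be uniform on $\{1,\dots,N\}$, and let $u\sim\mathcal N(0,\rho I_D)$ and $\xi\sim\mathcal N(0,I_D)$ be independent.*

*(a) We have $J/N\to-\frac{\alpha D}{2}\log(1-\rho)$. The pair formed by $u_n$ and a draw from the ideal forecast converges in distribution to $(u,\ u+\sqrt{1-\rho}\,\xi)$. There are L-VAEs with $L=D$ and linear decoders for which*

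$$
\liminf G/N\ge g^*:=-\tfrac{\alpha D}{2}\log(1-\alpha\rho).
$$

*(b) If $\rho\le1/4$, every sample-wise model has $G\le Ng^*$.*

*(c) If $\rho\le1/4$, every sequence of sample-wise models with $G/N\to g^*$ satisfies*

$$
(u_n,\hat y_n)\ \Longrightarrow\ \big(u,\ \alpha u+\sqrt{1-\alpha\rho}\,\xi\big).
$$

The latent dimension and the networks in (c) may vary arbitrarily with $N$. The data determine the trajectory in the limit, yet every optimal model shrinks it by the factor $\alpha$. The proof is in Suppl. Secs. 5 and 6.

## 3 Examples

### 3.1 An additive longitudinal prior

Consider the covariance function of $f_{\rm ca}(\mathrm{id})+f_{\rm se}(\mathrm{age})+f_{\rm ca\times se}(\mathrm{id}\times\mathrm{age})$ on a bounded age interval. A squared exponential Gram matrix $K$ on $m$ points of such an interval has $\log\det(I+K)=O(\log^2(e+m))$ (Srinivas et al., 2010, Theorem 5), and a constant matrix satisfies the same bound. The function $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices. Hence (4) holds whenever the mean number of visits per subject tends to infinity.

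Table 2 evaluates Theorem 4. Its first and last rows use the observation rates of the Health MNIST and Physionet experiments of Ramchandran et al. (2021). The values describe model (3), not those datasets.

*Table 2: Optimal sample-wise models for $\rho=1/4$. The ideal forecast has mean $u$ and variance $0.75$.*

| $\alpha$ | Limit of $G/J$ | Forecast mean | Forecast variance |
|---|---|---|---|
| 0.75 | 0.722 | $0.75\,u$ | 0.8125 |
| 0.50 | 0.464 | $0.50\,u$ | 0.8750 |
| 0.20 | 0.178 | $0.20\,u$ | 0.9500 |

### 3.2 Sparse records

Take $\alpha=0.2$ and independent channels with any distributions. By Theorem 2, every model with $G\ge0$ produces forecasts with at most 16% of the ideal information.

Discarding empty visits hardly helps when there are many independently masked channels. Conditionally on the set of non-empty visits, Theorem 1 applies with rate $\alpha/(1-(1-\alpha)^D)$, which is below $0.2001$ for $D=35$.

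For a correlated Gaussian signal, suppose that the absolute partial correlations of each channel sum to at most $1/2$. Gershgorin's theorem gives $\gamma=1/2$, and Theorem 3 applies with $\eta=1/3$.

### 3.3 A masked prior

L-VAE sets a covariance function to zero when its *covariate* is missing. Applying the same rule to missing *measurements* repairs model (3). Take $L=D$ and use the prior

$$
z_{nd}=\mathbf 1[d\in S_n]\,f_{nd}+\varepsilon_{nd},\qquad (f_{nd})_n\sim\mathcal N\big(0,K_N/(1-\rho)\big),\qquad\varepsilon_{nd}\sim\mathcal N(0,1).
$$

The indicator is set to one for the sample being forecast.

**Proposition 5.** *For data (3), with any $N$ and $\rho\in(0,1)$, this prior admits linear sample-wise encoders and decoders for which $G\to J$ and the forecasts converge to the ideal ones as the decoder variance tends to zero.*

The modification multiplies each covariance function by a binary one. It preserves the split into shared and block-diagonal components on which the KL bound and the mini-batch scheme of L-VAE rely. See Suppl. Sec. 7 for the proof.

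## 4 Discussion

We showed that a sample-wise encoder and a Gaussian prior that ignores the mask lose a fixed share of the longitudinal information when values are missing. Network capacity does not recover it, and the loss carries over to the forecasts. The encoder must see other visits, or the prior must leave this class, for example by seeing the mask.

The results concern the expected ELBO, as estimated on validation data, and the encoder-based predictive distribution. They do not cover variational distributions that couple visits. Theorem 3 is weak when channels are highly redundant, as neighbouring pixels are, which is consistent with the good performance of L-VAE on images. The condition $\rho\le1/4$ in Theorem 4 comes from our proof, and we have not determined the optimum for stronger signals. Theorems 1–3 hold at every signal strength.

# Supplementary Materials

## 1 One-step decomposition of the ELBO

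Fix $n$ and condition on the past masks $S_{<n}$. We call this a *step* and drop the index $n$. We write $\mathsf T[\cdot]$ for the sum over $n$ of the expectation over past masks, $\mathbb E_S$ for the average over the current mask, and $\|h\|^2=\mathbb E|h|^2$.

The conditional prior $p(z_n\mid z_{<n})$ is Gaussian with constant covariance. An invertible affine change of $z=z_n$ brings it to the form $\mathcal N(f,I)$, where $f$ is affine in $z_{<n}$ and $\mathbb Ef=0$. This change preserves the ratio $p(z_n\mid z_{<n})/q_n(z_n\mid o_n)$. Note that $f$ is independent of $S$.

Given $S=s$, factorise the joint density of data and code as $P(y_s)q(z\mid s,y_s)=q_s(z)q_s(y_s\mid z)$. Put

$$
\kappa_s=D_{\rm KL}(q_s\|\mathcal N(0,I)),\qquad 
\delta_s=\mathbb E_{z\sim q_s}D_{\rm KL}\big(q_s(\cdot\mid z)\,\|\,p(\cdot\mid z,s)\big),\qquad \kappa=\mathbb E_S\kappa_S .
$$

The $n$th factor inside the logarithm in (1) equals

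$$
\frac{\mathcal N(z\mid f,I)}{\mathcal N(z\mid0,I)}\cdot\frac{\mathcal N(z\mid0,I)}{q_S(z)}\cdot\frac{p(y_S\mid z,S)}{q_S(y_S\mid z)} .
$$

Therefore

$$
G=\mathsf T[g],\qquad g=\mathbb E[f\cdot z]-\tfrac12\|f\|^2-\kappa-\mathbb E_S\delta_S . \tag{5}
$$

When bounding $G$ from above, we may assume that $\kappa$ is finite.

For a distribution $\nu$ with mean $b$,

$$
D_{\rm KL}(\nu\|\mathcal N(0,I))=D_{\rm KL}(\nu\|\mathcal N(b,I))+\tfrac12|b|^2\ge\tfrac12|b|^2. \tag{6}
$$

Let $W$ be independent of $S$. Apply (6) to the law of $z$ given $(W,S=s)$ and average over $W$. The averaged divergence is $\kappa_s+\mathbb I(z;W\mid S=s)$. Since centring reduces the second moment,

$$
\tfrac12\big\|\mathbb E[z\mid W,S=s]-\mathbb E[z\mid S=s]\big\|^2\le\kappa_s+\mathbb I(z;W\mid S=s). \tag{7}
$$

Finally, put $\Phi=\mathsf T[\frac12\|f\|^2]$. At each step, data processing gives

$$
\mathbb I(\hat y;o_{<n})\le\mathbb I(\tilde z;z_{<n})\le\mathbb E\,D_{\rm KL}(\mathcal N(f,I)\|\mathcal N(0,I))=\tfrac12\|f\|^2 .
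$$

Hence

$$
\hat F\le\Phi. \tag{8}
$$

## 2 Proof of Theorem 1

Fix a step. Let $V_d$ be the observed past of channel $d$, let $V=(V_1,\dots,V_D)$, and put $i_d=\mathbb I(y_d;V_d)$. The pairs $(y_d,V_d)$ are independent, so

$$
J_d=\alpha_d\mathsf T[i_d],\qquad F=\sum_d\mathsf T[i_d].
$$

Define

$$
m_s=\mathbb E[z\mid V,S=s]-\mathbb E[z\mid S=s],\qquad m=\mathbb E_Sm_S .
$$

The function $m_s$ depends only on $(V_d)_{d\in s}$. The past codes are generated from $V$ with independent randomness, and $\mathbb Ef=0$. Thus $\mathbb E[f\cdot z]=\mathbb E[f\cdot m]$.

Order the channels so that $\alpha_1\ge\dots\ge\alpha_D$, and set $\alpha_{D+1}=0$. The operators

$$
Q_d=\mathbb E[\,\cdot\mid V_{\le d}]-\mathbb E[\,\cdot\mid V_{<d}]
$$

are mutually orthogonal projections whose sum is the identity on centred functions of $V$. Independence gives $Q_dm_s=0$ for $d\notin s$. By the Cauchy–Schwarz inequality,

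$$
\|Q_dm\|^2=\big\|\mathbb E_S[\mathbf 1[d\in S]\,Q_dm_S]\big\|^2\le\alpha_d\,\mathbb E_S\|Q_dm_S\|^2. \tag{9}
$$

Next apply (7) with $W=V_{\le k}$. Data processing bounds its last term by $\mathbb I(y_s;V_{\le k})$, so

$$
\tfrac12\sum_{d\le k}\|Q_dm_s\|^2\le\kappa_s+\sum_{d\le k,\ d\in s}i_d .
$$

Multiply by $\alpha_k-\alpha_{k+1}\ge0$, sum over $k$, and average over the mask. Together with (9), this gives

$$
\tfrac12\|m\|^2\le\alpha_1\kappa+\sum_d\alpha_d^2\,i_d. \tag{10}
$$

Since $\mathbb E[f\cdot m]-\frac12\|f\|^2\le\frac12\|m\|^2$, equation (5) yields $g\le\sum_d\alpha_d^2i_d$. Applying $\mathsf T$ proves the bound. ∎

## 3 Proof of Theorem 2

**Lemma 6.** *Let $\beta\in(0,1]$, $M>0$ and $\Phi,\bar\kappa\ge0$, and put $c=\min(1,\sqrt{\Phi/M})$. Then*

$$
2\sqrt{\beta\Phi(\bar\kappa+\beta M)}-\Phi-\bar\kappa\le(2\beta c-c^2)M .
$$

*Proof.* If $\Phi\le M$, use $\sqrt{\bar\kappa+\beta M}\le\sqrt{\beta M}+\bar\kappa/(2\sqrt{\beta M})$. The left side is then at most $(2\beta c-c^2)M-(1-c)\bar\kappa$. If $\Phi>M$, the arithmetic–geometric mean inequality bounds the left side by $\beta M-(1-\beta)\Phi\le(2\beta-1)M$. ∎

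**The first two bounds.** Suppl. Sec. 2 gives $J=\alpha F$. With $\bar\kappa=\mathsf T[\kappa]$, inequality (10) gives $\mathsf T[\frac12\|m\|^2]\le\alpha(\bar\kappa+\alpha F)$. By (5) and the Cauchy–Schwarz inequality,

$$
G\le2\sqrt{\alpha\Phi(\bar\kappa+\alpha F)}-\Phi-\bar\kappa .
$$

Take $c=\min(1,\sqrt{\Phi/F})$. Lemma 6 gives the first bound, and (8) gives the second.

**The forecast error.** Under the additional assumption on the encoder, $\tilde z$ given $V$ has law $\mathcal N(\mu,\Xi)$. Here $\mu=\mathbb E[f\mid V]$, and $\Xi=I+\operatorname{Cov}(f\mid V)\succeq I$ is non-random within the step. Let $R_\mu$ be the image of $\mathcal N(\mu,\Xi)$ under the decoder, and let $P_V$ be the ideal forecast.

Fix $V$ and suppose that $r=D_{\rm KL}(P_V\|R_\mu)$ is finite. Define

$$
\nu(dz,dy)=\frac{dP_V}{dR_\mu}(y)\ \mathcal N(dz\mid\mu,\Xi)\ p(dy\mid z,[D]).
$$

This distribution has $y$-marginal $P_V$, and its divergence from $\mathcal N(\mu,\Xi)\otimes p$ is $r$. Data processing and (6) imply $|\Xi^{-1/2}\mathbb E_\nu(z-\mu)|\le\sqrt{2r}$. Using data processing again, together with $\Xi\succeq I$,

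$$
\begin{aligned}
D_{\rm KL}(P_V\|R_0)&\le D_{\rm KL}\big(\nu\,\|\,\mathcal N(0,\Xi)\otimes p\big)\\
&=r+\mu^T\Xi^{-1}\mathbb E_\nu(z-\mu)+\tfrac12\mu^T\Xi^{-1}\mu\le\big(\sqrt r+|\mu|/\sqrt2\big)^2 .
\end{aligned}
$$

Since $R_0$ does not depend on $V$, we have $\mathbb I(y;V)\le\mathbb E\,D_{\rm KL}(P_V\|R_0)$. Also $\|\mu\|\le\|f\|$. Minkowski's inequality over all steps now gives $\sqrt F\le\sqrt\Delta+\sqrt\Phi$, which implies $\Delta\ge(1-c)^2F$.

**Sharpness.** Take $D=1$ and $y_n=u+e_n$, with a single $u\sim\mathcal N(0,\rho)$ and independent $e_n\sim\mathcal N(0,1-\rho)$. Let $b=\sqrt{1-\sigma^2}$ for $\sigma\in(0,1)$. Encode an observed value by $\mathcal N(by,\sigma^2)$ and a missing one by $\mathcal N(0,1)$, and decode by $\mathcal N(bz,\sigma^2)$. Use the Gaussian prior with unit conditional variances and conditional means

$$
f_1=0,\qquad f_n=\frac{c}{\alpha(n-1)}\sum_{j<n}z_j .
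$$

Then $\kappa_s=\delta_s=0$, and $f_n\to cbu$ in $L^2$. Given the masks, all variables are jointly Gaussian. Letting $N\to\infty$ and then $\sigma\to0$ therefore gives

$$
\frac GN\to\Big(\alpha c-\frac{c^2}2\Big)\rho,\qquad \frac FN\to-\tfrac12\log(1-\rho),
$$

$$
\frac{\hat F}N\to\tfrac12\log(1+c^2\rho),\qquad \frac\Delta N\to\tfrac12\big[(1-c)^2\rho-\rho-\log(1-\rho)\big].
$$

As $\rho\to0$, the ratios $G/F$, $\hat F/F$ and $\Delta/F$ tend to $2\alpha c-c^2$, $c^2$ and $(1-c)^2$. ∎

## 4 Proof of Theorem 3

Fix a step, write $u=u_n$, and let $\Pi_s=\mathbb E[\,\cdot\mid u_s]$. In this section and in Suppl. Sec. 6, put

$$
m_s=\mathbb E[z\mid u,S=s]-\mathbb E[z\mid S=s],\qquad m=\mathbb E_Sm_S .
$$

Given $u$, the pair $(S,z)$ is independent of the past. Hence $\mathbb E[f\cdot z]=\mathbb E[f\cdot m]$. Moreover $\Pi_sm_s=m_s$, so (2) gives

$$
\|m\|^2=\mathbb E_S\,\mathbb E[\Pi_Sm\cdot m_S]\le\sqrt\eta\,\|m\|\,\big(\mathbb E_S\|m_S\|^2\big)^{1/2}.
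$$

By (7) and data processing, $\frac12\|m\|^2\le\eta\,(\kappa+\mathbb I(y_S;u\mid S))$. Conditional independence and the chain rule give

$$
\mathbb I(y_S;u\mid S)=\mathbb I(y_S;U,o_{<n}\mid S)=\mathbb I(y_S;o_{<n}\mid S)+\mathbb I(y_S;U\mid o_{<n},S).
$$

Applying $\mathsf T$ to the right side yields $J+\Gamma$. Thus

$$
\mathsf T[\tfrac12\|m\|^2]\le\eta(\bar\kappa+J+\Gamma),
$$

and (5) gives $G\le\eta(J+\Gamma)$.

For the second claim, argue as in Suppl. Sec. 3 and apply Lemma 6 with $\beta=\eta$ and $M=(J+\Gamma)/\eta$. If $G\ge0$, then $c\le2\eta<1$. Hence $\hat F\le\Phi\le4\eta^2M=4\eta(J+\Gamma)$.

**Gaussian signals.** Write $u$ as an affine image of a standard Gaussian vector $w$. Then $\Pi_s$ is the conditional expectation given $P_sw$ for an orthogonal projection $P_s$. On Hermite polynomials of degree $j\ge1$, identified with symmetric $j$-tensors, it acts as $P_s^{\otimes j}$ (Janson, 1997, Chapter 4). Since $P_s^{\otimes j}\preceq P_s\otimes I^{\otimes(j-1)}$, it suffices to verify (2) for linear functions $v\cdot u$.

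Let $t$ be the set of missing channels and write $\Lambda=\Lambda_n$. For every vector $x$,

$$
\operatorname{Var}(v\cdot u\mid u_s)=v_t^T(\Lambda_{tt})^{-1}v_t\ge2x_t\cdot v_t-x_t^T\Lambda_{tt}x_t .
$$

With $\bar\alpha=1-\alpha$, the average of the right side over masks is

$$
2\bar\alpha\,x\cdot v-\bar\alpha^2x^T\Lambda x-\alpha\bar\alpha\,x^T\operatorname{diag}(\Lambda)x\ \ge\ 2\bar\alpha\,x\cdot v-\bar\alpha(\bar\alpha+\alpha/\gamma)\,x^T\Lambda x .
$$

Maximising over $x$ shows that the mean conditional variance is at least $\frac{\bar\alpha\gamma}{\bar\alpha\gamma+\alpha}\operatorname{Var}(v\cdot u)$. The law of total variance gives the stated $\eta$. ∎

## 5 Optimality and stability of linear encoders

Let $u\sim\mathcal N(0,\rho I_k)$ and $y=u+e$, with $e\sim\mathcal N(0,(1-\rho)I_k)$ independent of $u$. Let $z\in\mathbb R^L$ be conditionally independent of $u$ given $y$, with finite divergence from $\mathcal N(0,I)$. Define

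$$
\Sigma=\operatorname{Cov}(z),\quad A=\operatorname{Cov}(\mathbb E[z\mid u]),\quad B=\operatorname{Cov}(z,y),\quad C=\Sigma-\alpha A,
$$

$$
\Psi=\tfrac\alpha2\operatorname{tr}A-D_{\rm KL}(\mathrm{Law}(z)\|\mathcal N(0,I)),\qquad 
\zeta=D_{\rm KL}(\mathrm{Law}(z)\|\mathcal N(\mathbb Ez,\Sigma)).
$$

**Lemma 7.** *If $\rho\le1/4$, there is $\epsilon>0$, depending only on $\alpha$ and $\rho$, such that*

$$
\Psi\le-\tfrac k2\log(1-\alpha\rho)-\epsilon\,\mathcal D,
$$

*where $\mathcal D$ is the following sum of five non-negative terms:*

$$
\mathcal D=\zeta+|\mathbb Ez|^2+(\operatorname{tr}C-L-\log\det C)+\operatorname{tr}\big(\Sigma^{-1}(A-\rho BB^T)\big)+\operatorname{tr}(I_k-B^T\Sigma^{-1}B).
$$

The idea of the proof is to compare $z$ with an auxiliary signal of fraction $1/2$. Nonlinear features are relatively more predictable from this stronger signal. They therefore reduce the entropy of $z$ by more than they add to $\frac\alpha2\operatorname{tr}A$.

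*Proof.* For $j\ge1$, let $W_j$ be the covariance of the degree-$j$ Hermite component of $\Sigma^{-1/2}\mathbb E[z\mid y]$. Then

$$
\sum_jW_j\preceq I,\qquad W_1=\Sigma^{-1/2}BB^T\Sigma^{-1/2}.
$$

We use Mehler's formula (Janson, 1997, Chapter 4). If $y$ and $y'$ are jointly Gaussian standard vectors with cross-covariance $\sqrt t\,I$, then conditioning on $y'$ maps each degree-$j$ Hermite polynomial of $y$ to $t^{j/2}$ times the same polynomial of $y'$. With $H=\sum_{j\ge2}2^{-j}W_j$, it gives

$$
\tilde A:=\Sigma^{-1/2}A\Sigma^{-1/2}=\sum_j\rho^jW_j\preceq\rho W_1+4\rho^2H. \tag{11}
$$

In particular, $\rho BB^T\preceq A\preceq\rho\Sigma$ and $C\succ0$. All five terms of $\mathcal D$ are thus non-negative, and the fourth is at most $\operatorname{tr}H$.

The divergence in $\Psi$ equals $\zeta+\frac12(|\mathbb Ez|^2+\operatorname{tr}\Sigma-L-\log\det\Sigma)$. Therefore

$$
2\Psi=-2\zeta-|\mathbb Ez|^2-(\operatorname{tr}C-L-\log\det C)-\log\det(I-\alpha\tilde A). \tag{12}
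$$

Let $y'=(y+\xi')/\sqrt2$, where $\xi'$ is an independent standard Gaussian vector. Data processing gives $\mathbb I(z;y')\le\frac k2\log2$. By Mehler's formula, $z-\mathbb E[z\mid y']$ has covariance $\Sigma^{1/2}(I-\frac12W_1-H)\Sigma^{1/2}$. The conditional entropy $h(z\mid y')$ is at most the entropy of a Gaussian with this covariance. Since $h(z)=h(z\mid y')+\mathbb I(z;y')$ and $\zeta=\frac12\log\det(2\pi e\Sigma)-h(z)$,

$$
2\zeta\ge-\log\det(I-\tfrac12W_1-H)-k\log2. \tag{13}
$$

Because $\rho\le1/4$, we can fix $\lambda$ with

$$
4\alpha\rho^2<\lambda<\frac{\alpha\rho}{1-\alpha\rho}<1 .
$$

For $t\in[0,1]$, define

$$
X_t=I-\alpha\rho W_1-4\alpha\rho^2tH,\qquad Y_t=I-\tfrac12W_1-tH,\qquad \varphi(t)=-\log\det X_t+\lambda\log\det Y_t .
$$

Apply (13) to a fraction $\lambda$ of the first term of (12), and apply (11) to its last term. This gives

$$
2\Psi\le-2(1-\lambda)\zeta-|\mathbb Ez|^2-(\operatorname{tr}C-L-\log\det C)+\varphi(1)+\lambda k\log2. \tag{14}
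$$

We have $I\succeq X_t\succeq Y_t\succeq I/2$, so

$$
\varphi'(t)=4\alpha\rho^2\operatorname{tr}(HX_t^{-1})-\lambda\operatorname{tr}(HY_t^{-1})\le-(\lambda-4\alpha\rho^2)\operatorname{tr}H .
$$

Next, $\varphi(0)=\sum_{i=1}^k\psi(w_i)$, where $w_i\in[0,1]$ are the eigenvalues of $B^T\Sigma^{-1}B$ and

$$
\psi(w)=-\log(1-\alpha\rho w)+\lambda\log(1-w/2).
$$

The ratio $(2-w)/(1-\alpha\rho w)$ is decreasing because $2\alpha\rho<1$. Hence, on $[0,1]$,

$$
(2-w)\psi'(w)=\frac{\alpha\rho(2-w)}{1-\alpha\rho w}-\lambda\ \ge\ \frac{\alpha\rho}{1-\alpha\rho}-\lambda=:2\epsilon_0>0 .
$$

Thus $\psi(w)\le\psi(1)-\epsilon_0(1-w)$. Combining these estimates,

$$
\varphi(1)+\lambda k\log2\le-k\log(1-\alpha\rho)-\epsilon_0\operatorname{tr}(I_k-B^T\Sigma^{-1}B)-(\lambda-4\alpha\rho^2)\operatorname{tr}H .
$$

Substitution into (14) completes the proof. ∎

## 6 Proof of Theorem 4

**Part (a).** By Suppl. Sec. 4, $J+\Gamma=-\frac{\alpha DN}2\log(1-\rho)$. Observing all values can only increase $\Gamma$, so

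$$
\Gamma\le\frac D2\log\det\Big(I+\frac{K_N}{1-\rho}\Big)\le\frac{D}{2(1-\rho)}\log\det(I+K_N)=o(N).
$$

This gives the limit of $J/N$. The chain rule also gives

$$
\Gamma=\frac\alpha2\sum_{n,d}\mathbb E\log\Big(1+\frac{v_{nd}}{1-\rho}\Big),\qquad v_{nd}=\operatorname{Var}(u_{nd}\mid o_{<n})\le\rho .
$$

The average posterior variance therefore tends to zero, which gives the limit of the ideal forecast.

For the linear model, let $a^2=1-\alpha\rho$ and give each latent dimension the prior $\mathcal N(0,I+K_N)$. Use the encoder and decoder

$$
q(z_{nd}\mid o_n)=\begin{cases}\mathcal N(y_{nd}/a,\ \sigma^2/a^2),&d\in S_n,\\ \mathcal N(0,1),&d\notin S_n,\end{cases}\qquad p(y_{nd}\mid z_n)=\mathcal N(az_{nd},\sigma^2). \tag{15}
$$

For each observed value, the ratio of decoder density to encoder density is $1/a$. Averaged over data and masks, the codes of one channel have second-moment matrix

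$$
\Omega=(\alpha^2/a^2)K_N+(1+\alpha\sigma^2/a^2)I .
$$

Substituting into (1) gives

$$
G/D=-\alpha N\log a+\tfrac N2-\tfrac12\log\det(I+K_N)-\tfrac12\operatorname{tr}\big((I+K_N)^{-1}\Omega\big).
$$

Now $\operatorname{tr}(I+K_N)^{-1}\le N$ and $\operatorname{tr}((I+K_N)^{-1}K_N)\le\log\det(I+K_N)$. Hence

$$
G/N\ge g^*-\alpha D\sigma^2/(2a^2)-o(1),
$$

and we let $\sigma\to0$ as $N\to\infty$.

**Part (b).** Fix a step and use the notation of Suppl. Sec. 4. Put $\bar f=\mathbb E[f\mid u]$. Theorem 3 with $\gamma=1$ shows that (2) holds with $\eta=\alpha$, so

$$
\|f\|^2\ge\|f-\bar f\|^2+\alpha^{-1}\,\mathbb E_S\|\Pi_Sf\|^2 .
$$

Also $\mathbb E[f\cdot z]=\mathbb E_S\,\mathbb E[\Pi_Sf\cdot m_S]$. Completing the square in (5) gives

$$
g\le\mathbb E_S\Big[\Psi_S-\tfrac1{2\alpha}\|\Pi_Sf-\alpha m_S\|^2-\delta_S\Big]-\tfrac12\|f-\bar f\|^2, \tag{16}
$$

where $\Psi_s=\frac\alpha2\|m_s\|^2-\kappa_s$. Lemma 7, applied given $S=s$, bounds $\Psi_s$ by $-\frac{|s|}2\log(1-\alpha\rho)$. For the empty mask this bound is immediate. Since $\mathbb E|S|=\alpha D$, every step has $g\le g^*$.

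**Part (c).** Since $g\le g^*$ and $G/N\to g^*$, the deficit $g^*-g$ tends to zero in probability at a randomly chosen step. It therefore suffices to prove the convergence along an arbitrary sequence of steps with $g\to g^*$. All estimates below are uniform in $L$.

The full mask has probability $\alpha^D>0$. Use the notation of Lemma 7 for the law of $(u,y,z)$ given $S=[D]$. By (16) and that lemma,

$$
\mathcal D\to0,\qquad\delta_{[D]}\to0,\qquad\|f-\alpha m_{[D]}\|\to0 .
$$

*The code is asymptotically Gaussian.* The third term of $\mathcal D$ gives $\|C-I\|_{\rm F}\to0$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Since $(1-\alpha\rho)\Sigma\preceq C\preceq\Sigma$ and $BB^T\preceq\Sigma$, the matrices $\Sigma$, $\Sigma^{-1}$ and $B$ have bounded operator norms. The fourth term then gives

$$
\|m_{[D]}-Bu\|^2=\operatorname{tr}(A-\rho BB^T)\to0 .
$$

With $\Sigma_0=I+\alpha\rho BB^T$, it follows that

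$$
\|\Sigma-\Sigma_0\|_{\rm F}\to0,\qquad\|f-\alpha Bu\|\to0. \tag{17}
$$

We also have $\zeta\to0$ and $|\mathbb Ez|\to0$. By Pinsker's inequality and the formula for the divergence between Gaussians, the total variation distance between $q_{[D]}$ and $\mathcal N(0,\Sigma_0)$ tends to zero.

*The decoder is asymptotically linear.* Let $M=B^TB$, which is a $D\times D$ matrix. The fifth term of $\mathcal D$ and (17) give

$$
M(I+\alpha\rho M)^{-1}=B^T\Sigma_0^{-1}B\to I,
$$

so $M\to I/(1-\alpha\rho)$. Define $\ell(z)=(1-\alpha\rho)B^Tz$. Then

$$
\mathbb E|y-\ell(z)|^2=D-2(1-\alpha\rho)\operatorname{tr}M+(1-\alpha\rho)^2\operatorname{tr}(M+\alpha\rho M^2)+o(1)\to0 .
$$

Fix $t>0$, and let $\theta(z)$ be the probability that a draw from $p(\cdot\mid z,[D])$ lies farther than $t$ from $\ell(z)$. Since $\delta_{[D]}\to0$, Pinsker's inequality shows that the mean of $\theta$ tends to zero under $q_{[D]}$. It therefore also tends to zero under $\mathcal N(0,\Sigma_0)$.

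*The forecast.* We have $\tilde z=f+\xi_L$, where $\xi_L\sim\mathcal N(0,I_L)$ is independent of $(u,f)$. By (17), the total variation distance between $(u,\tilde z)$ and $(u,\alpha Bu+\xi_L)$ tends to zero.

The vector $\alpha Bu+\xi_L$ has law $\mathcal N(0,I+\alpha^2\rho BB^T)$. Its density with respect to $\mathcal N(0,\Sigma_0)$ is at most $\det(I+\alpha\rho M)^{1/2}$, which is bounded. Hence $\mathbb E\,\theta(\tilde z)\to0$, that is, $\hat y-\ell(\tilde z)\to0$ in probability. Finally,

$$
\ell(\alpha Bu+\xi_L)=\alpha(1-\alpha\rho)Mu+(1-\alpha\rho)B^T\xi_L .
$$

The first term tends to $\alpha u$. The second is an independent centred Gaussian vector with covariance $(1-\alpha\rho)^2M\to(1-\alpha\rho)I$. ∎

## 7 Proof of Proposition 5

Use (15) with $a^2=1-\rho$. Under the masked prior, the latent coordinates of missing values are independent standard Gaussians. Their prior and encoder densities cancel in (1).

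For one channel, let $K_{\rm o}$ be the restriction of $K_N$ to the observed samples. The remaining terms of the ELBO equal

$$
\mathbb E\log\mathcal N\big(y_{\rm o}+\sigma\xi\mid0,\ a^2I+K_{\rm o}\big)=\mathbb E\log P(y_{\rm o})-\tfrac{\sigma^2}2\,\mathbb E\operatorname{tr}(a^2I+K_{\rm o})^{-1},
$$

where $\xi$ is an independent standard Gaussian vector. Summing over channels gives

$$
J-\frac{\alpha DN\sigma^2}{2(1-\rho)}\le G\le J .
$$

As $\sigma\to0$, the scaled observed codes $az$ converge to the observed values. Under the prior, the scaled observed and target codes have exactly the covariance of the data (3). The predictive distribution therefore converges to the true Gaussian conditional distribution. ∎
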